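# TRACKING A PARAMETRIC GENERALIZED EQUATION WITH ONE CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zavala and Anitescu on the stability of the tracking error. The theorem concerns a strongly regular parametric generalized equation with Lipschitz Jacobian, followed in time by one inexact linearized solve per step. Its two step-size conditions add up to one inequality, under which a contraction maps a ball into itself. This gives the error bound for the local solution of the linearized problem, with the original constants. It also gives uniqueness of that solution, and existence when the ball lies in the neighborhood of strong regularity. No implicit function theorem or perturbation lemma is invoked. The same argument yields second-order tracking along a continuous path of strongly regular solutions on a compact interval, provided the initial error is at most the step size and the solver errors are of second order.

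**Key words.** generalized equations, strong regularity, tracking error, contraction, on-line optimization

**AMS subject classifications.** 49J53, 65K15, 90C31, 90C33

## 1. Introduction

An optimizer running in real time faces a problem whose data change while it works. One response is to take a single Newton-type step per sampling time and to stop even that step early. With inequality constraints, the step is a linear complementarity problem (LCP), and its active set may differ from one time to the next. The question is whether the resulting errors accumulate.

Zavala and Anitescu [13, Theorem 3.2] gave explicit conditions under which they do not, using Robinson's strong regularity [10]. Their proof takes the exact solution from Robinson's implicit function theorem. It splits a difference of residuals into the solver error, two Taylor remainders, and a cross term, and then solves the resulting inequality for the tracking error. Solvability of the LCP is taken for granted.

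Later treatments of such steps have two layers. The first shows that the linearized problem is well posed, and the second estimates its error. Tran Dinh, Savorgnan, and Diehl [11, Section 3], whose work is the closest to ours, construct a Lipschitz inverse for the linearized problem at the current iterate and then compare two of its values. Ferreira and Silva [6] do the same for a fixed parameter, by means of Robinson's perturbation lemma, as did Josephy [8]. Other analyses start from a convergence rate for the frozen problem [9] or from an implicit function theorem with several parameters [3]. Under strong subregularity the error can be estimated directly [2, Section 6], but that property does not supply a solution. Along a whole path, the continuation method of [4] also needs strong regularity to hold uniformly.

In this note we merge the two layers. Well-posedness is ordinarily proved by a contraction on a ball around the reference solution. We center the ball at the *new exact solution* and choose its radius to match the *error bound to be proved*. The hypothesis of [13] then says that this ball is invariant, so the well-posedness argument is already the error estimate. Only one Taylor remainder appears, and only one operator is inverted. Along a path, one inverse serves an entire time window, so no uniformity theorem is needed.

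The ingredients are classical. The fixed-point reformulation is Robinson's [10]. Inserting the exact solution into the linearized problem is the usual device of local Newton analysis [6, 8, 11]. Our contribution is the way the two are combined. The only substantial result we quote is Banach's fixed-point theorem.

Section 2 sets up the fixed-point form, and Section 3 proves the theorem and its consequences. Section 4 treats the augmented Lagrangean, Section 5 shows that the stability condition is sharp, and Section 6 concludes.

## 2. Generalized Equations

Let $W\subseteq\mathbb R^n$ be open and convex, let $T$ be an open interval, and let $F:W\times T\to\mathbb R^n$ be continuously differentiable. Let $\mathcal N_K$ be the normal cone operator of a closed convex set $K$, which need not be polyhedral. We study the generalized equation (GE)

$$0\in F(w,t)+\mathcal N_K(w). \tag{2.1}$$

Given an approximation $\bar w_{t_0}\in W$ of a solution $w^*_{t_0}$, the approximation $\bar w_t$ at time $t=t_0+\Delta t\in T$, $\Delta t>0$, solves the linearized generalized equation (LGE)

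$$r_\epsilon\in \bar F(w)+\mathcal N_K(w),\qquad \bar F(w):=F(\bar w_{t_0},t)+F_w(\bar w_{t_0},t_0)(w-\bar w_{t_0}). \tag{2.2}$$

The vector $r_\epsilon$ is the error left by the solver. Norms are Euclidean, and $\mathbb B(z,\delta)$ denotes a closed ball.

**2.1. The Nonlinear Equation Case.** The idea is easiest to see for $K=\mathbb R^n$, where (2.2) is a linear system. Put $A=F_w(w^*_{t_0},t_0)$, and imagine solving the system by the iteration

$$w\leftarrow w-A^{-1}(\bar F(w)-r_\epsilon),$$

started at the exact solution $w_t^*$. The iteration contracts, because the matrix of $\bar F$ is close to $A$. Its first move is small, because $\bar F(w_t^*)$ is a Taylor remainder. It therefore converges to a point near $w_t^*$, and that point is $\bar w_t$.

We use this reasoning in the following standard form (cf. [5, Section 1A]).

**Contraction principle.** *Let $V\subseteq\mathbb R^n$, let $\Phi:V\to\mathbb R^n$ be Lipschitz with constant $q<1$, and let $z\in V$ satisfy*

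$$\|\Phi(z)-z\|\le(1-q)\delta. \tag{2.3}$$

*Then $\Phi$ has at most one fixed point, and any fixed point lies in $\mathbb B(z,\delta)$. A fixed point exists if $\mathbb B(z,\delta)\subseteq V$.*

Indeed, uniqueness follows from $q<1$. The inequality $\|\Phi(r)-z\|\le q\|r-z\|+(1-q)\delta$ locates the fixed point. It also shows that the ball is invariant when it lies in $V$, so that Banach's theorem applies.

**2.2. Linearized Generalized Equations.** For general $K$, strong regularity provides the substitute for $A^{-1}$. Write

$$P(w):=F(w^*_{t_0},t_0)+F_w(w^*_{t_0},t_0)(w-w^*_{t_0}).$$

**Definition 2.1.** (Strong Regularity [10]). *The solution $w^*_{t_0}$ is strongly regular, with constant $L_\psi>0$, if there are neighborhoods $V_W\subseteq W$ of $w^*_{t_0}$ and $V_Z$ of $0$ with the following property. For each $r\in V_Z$, the inclusion $r\in P(w)+\mathcal N_K(w)$ has exactly one solution $\psi^{-1}[r]$ in $V_W$, and $\psi^{-1}$ is Lipschitz on $V_Z$ with constant $L_\psi$.*

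For any map $G:W\to\mathbb R^n$,

$$0\in G(w)+\mathcal N_K(w)\quad\Longleftrightarrow\quad (P-G)(w)\in P(w)+\mathcal N_K(w).$$

We call $(P-G)(w)$ the *residual* of $w$. A solution is *local* if it lies in $V_W$ and its residual lies in $V_Z$. By Definition 2.1, the local solutions are exactly the points $\psi^{-1}[r]$ for which $r$ is a fixed point of

$$\Phi_G:=(P-G)\circ\psi^{-1}:V_Z\to\mathbb R^n, \tag{2.4}$$

and $r$ is then the residual. We take $G=F(\cdot,t)$ for (2.1) and $G=\bar F-r_\epsilon$ for (2.2).

## 3. Approximation Results

As in [13], the following holds throughout.

**Assumption 1.** *On $W\times T$, $\;\|F_w(w,t)-F_w(w',t')\|\le L_{F_w}(\|w-w'\|+|t-t'|)$.*

The main theorem refers to an exact solution $w_t^*$ and a constant $L_w$. To be self-contained, we first construct them. This is a special case of [10, Theorem 2.1].

**Theorem 3.1.** *Let $w^*_{t_0}$ be strongly regular, and let $L_w>L_\psi\|F_t(w^*_{t_0},t_0)\|$. For all small $\Delta t$, the GE (2.1) has a local solution $w_t^*$ with*

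$$\|w_t^*-w^*_{t_0}\|\le L_w\Delta t. \tag{3.1}$$

*Proof.* Take $G=F(\cdot,t)$ and $\delta=L_w\Delta t/L_\psi$. For small $\Delta t$, the ball $V=\mathbb B(0,\delta)$ lies in $V_Z$, and $\psi^{-1}$ maps it into $\mathbb B(w^*_{t_0},L_w\Delta t)\subseteq W$. On the latter ball, the derivative of $P-G$ has norm at most $L_{F_w}(L_w+1)\Delta t$. Thus $\Phi_G$ has a Lipschitz constant $q=O(\Delta t)$ on $V$. For small $\Delta t$,

$$\|\Phi_G(0)\|=\|F(w^*_{t_0},t_0)-F(w^*_{t_0},t)\|=\|F_t(w^*_{t_0},t_0)\|\Delta t+o(\Delta t)\le(1-q)\delta.$$

Apply the contraction principle with $z=0$. ∎

We come to Theorem 3.2 of [13]. Here $L_w$ may be any constant for which (3.1) holds.

**Theorem 3.2.** (Stability of Tracking Error). *Let $w^*_{t_0}$ be strongly regular. Let $w_t^*$ be a local solution of (2.1) that satisfies (3.1), and let $r^*$ be its residual. Suppose that $\|r_\epsilon\|\le\delta_\epsilon$ and that, for some $\delta_r>0$ and $\kappa>0$,*

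$$L_{F_w}L_\psi(L_w+1)\,\Delta t\,\delta_r\le\kappa\Delta t^2, \tag{3.2a}$$

$$\Big(L_wL_{F_w}\big(\tfrac12L_w+1\big)+\kappa\Big)\Delta t^2+\delta_\epsilon\le\delta_r\Big(1-\tfrac32L_{F_w}L_\psi^2\delta_r\Big). \tag{3.2b}$$

*If $\|\bar w_{t_0}-w^*_{t_0}\|\le L_\psi\delta_r$, then the LGE (2.2) has at most one local solution $\bar w_t$, and this solution satisfies*

$$\|\bar w_t-w_t^*\|\le L_\psi\delta_r .$$

*It exists whenever $\mathbb B(r^*,\delta_r)\subseteq V_Z$.*

*Proof.* Put $q=L_{F_w}L_\psi^2\delta_r$ and $D=L_\psi\delta_r+L_w\Delta t$, so that $\|w_t^*-\bar w_{t_0}\|\le D$. Adding (3.2a) to (3.2b), and then $\frac12q\delta_r$ to both sides, gives

$$\delta_\epsilon+L_{F_w}D\big(\tfrac12D+\Delta t\big)\le(1-q)\delta_r . \tag{3.3}$$

The left side is at least $\frac12q\delta_r$, so $q\le\frac23$.

Take $G=\bar F-r_\epsilon$. The map $P-G$ is affine, with matrix $F_w(w^*_{t_0},t_0)-F_w(\bar w_{t_0},t_0)$ of norm at most $L_{F_w}L_\psi\delta_r$. Hence $\Phi_G$ is Lipschitz with constant $q$.

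The function $F(\cdot,t)-\bar F$ vanishes at $\bar w_{t_0}$, and its derivative at $w$ has norm at most $L_{F_w}(\|w-\bar w_{t_0}\|+\Delta t)$. Since $\psi^{-1}[r^*]=w_t^*$ and $r^*=P(w_t^*)-F(w_t^*,t)$, integration from $\bar w_{t_0}$ to $w_t^*$ gives

$$\|\Phi_G(r^*)-r^*\|=\|r_\epsilon+F(w_t^*,t)-\bar F(w_t^*)\|\le\delta_\epsilon+L_{F_w}D\big(\tfrac12D+\Delta t\big). \tag{3.4}$$

By (3.3), the contraction principle applies with $V=V_Z$, $z=r^*$, and $\delta=\delta_r$. It gives uniqueness and existence as stated, and it places the fixed point within $\delta_r$ of $r^*$. Applying $\psi^{-1}$ gives the bound. ∎

**Corollary 3.3.** *Let $t_k=t_0+k\Delta t$. Suppose that the regularity and step-size hypotheses of Theorem 3.2, and the inclusion $\mathbb B(r^*,\delta_r)\subseteq V_Z$, hold at every step with the same constants. If $\|\bar w_{t_0}-w^*_{t_0}\|\le L_\psi\delta_r$, then all iterates exist and $\|\bar w_{t_k}-w^*_{t_k}\|\le L_\psi\delta_r$.*

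*Proof.* The bound obtained in one step is the hypothesis of the next. ∎

Common constants need not be assumed. The map $P$ cancels in (3.4), so it may be formed at any nearby point of the path.

**Corollary 3.4.** (Second-Order Tracking). *Let $t\mapsto w_t^*$ be a continuous path of strongly regular solutions on $[t_0,t_f]\subset T$, and let $c_\epsilon>0$. There are $C,\eta>0$ such that the following holds for all small $\Delta t$. Suppose that $\|\bar w_{t_0}-w^*_{t_0}\|\le\Delta t$ and that $\|r_\epsilon\|\le c_\epsilon\Delta t^2$ at every step. Then, for $k\ge1$ and $t_k\le t_f$, the $k$th LGE has exactly one solution $\bar w_{t_k}$ in $\mathbb B(w^*_{t_k},\eta)$, and*

$$\|\bar w_{t_k}-w^*_{t_k}\|\le C\Delta t^2 .$$

*Proof.* Fix $s\in[t_0,t_f]$. Form $P$, $\psi^{-1}$, $V_W$, and $V_Z$ at $(w_s^*,s)$, and put $r_\tau^*=P(w_\tau^*)-F(w_\tau^*,\tau)$. By continuity, there are $\eta>0$ and a compact interval $I$, a neighborhood of $s$ in $[t_0,t_f]$, such that $U:=\mathbb B(w_s^*,2\eta)\subseteq V_W$ and, for $w\in U$ and $\tau\in I$,

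$$\|w_\tau^*-w_s^*\|\le\eta,\qquad \mathbb B(r_\tau^*,\eta/L_\psi)\subseteq V_Z,\qquad L_\psi\|F_w(w,\tau)-F_w(w_s^*,s)\|\le\tfrac12 .$$

Let $M$ bound $\|F_t\|$ on $U\times I$. For $\tau,t\in I$,

$$\|w_t^*-w_\tau^*\|\le L_\psi\|r_t^*-r_\tau^*\|\le\tfrac12\|w_t^*-w_\tau^*\|+L_\psi M|t-\tau| ,$$

so the path is Lipschitz on $I$ with constant $L_w=2L_\psi M$.

Consider a step from $\tau$ to $t=\tau+\Delta t$ within $I$, with $\|\bar w_\tau-w_\tau^*\|\le\Delta t\le\eta$. Then $\bar w_\tau\in U$, so $\Phi_G$ is Lipschitz with constant $\frac12$. Estimate (3.4), with $D=(1+L_w)\Delta t$, gives

$$\|\Phi_G(r_t^*)-r_t^*\|\le\gamma\Delta t^2,\qquad \gamma:=c_\epsilon+\tfrac12L_{F_w}(1+L_w)(3+L_w).$$

Put $C=2L_\psi\gamma$, and require $C\Delta t\le1$. Then $C\Delta t^2\le\Delta t\le\eta$. The contraction principle, with $\delta=2\gamma\Delta t^2\le\eta/L_\psi$, gives a unique local solution, and it lies within $C\Delta t^2$ of $w_t^*$. Every solution in $\mathbb B(w_t^*,\eta)$ is local, because it lies in $U$ and its residual is within $\gamma\Delta t^2+\eta/(2L_\psi)\le\eta/L_\psi$ of $r_t^*$.

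The relative interiors of finitely many intervals $I$ cover $[t_0,t_f]$, and for small $\Delta t$ every step lies in one of them. Take the largest $C$ and the smallest $\eta$. Since $C\Delta t^2\le\Delta t$, induction finishes the proof. ∎

**Discussion of Theorem 3.2.** Conditions (3.2) are conditions (3.5) of [13], and the error bound is the same. The statement in [13] also assumes a bound on the residual of $\bar w_{t_0}$. We do not need it, so it does not have to be checked again at each step of an induction.

Locality is not an added restriction. The proof in [13] applies the Lipschitz property of $\psi^{-1}$ to the residuals of $w_t^*$ and $\bar w_t$, which presupposes that both are local. Nor can locality be dropped. Take $K=[0,\infty)$, $F(w,t)=1-w$, and $w_t^*=0$. For $r_\epsilon=0$, the LGE also has the distant solution $w=1$. For $r_\epsilon>1$ it has no solution, although (3.2) holds with $L_{F_w}=0$ and large $\delta_r$. Existence therefore requires some condition involving $V_Z$.

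The proof uses (3.2) only through (3.3). No property of $\mathcal N_K$ beyond Definition 2.1 enters, which is why changes of the active set need no separate treatment.

## 4. Augmented Lagrangean Strategy

Consider the problem of minimizing $f(x,t)$ subject to $c(x,t)=0$ and $x\ge0$. Its optimality system is (2.1) with

$$w=(x,\lambda),\qquad F=\big(\nabla_x(f+\lambda^Tc),\,c\big),$$

where $K$ imposes $x\ge0$. We assume that this $F$ satisfies our standing hypotheses.

Fix a penalty $\rho>0$ and a multiplier estimate $\bar\lambda$. In primal-dual form [1], the augmented Lagrangean subproblem adds $(0,(\bar\lambda-\lambda)/\rho)$ to $F$. Its LGE is

$$r_\epsilon\in\bar F(w)+\big(0,(\bar\lambda-\lambda)/\rho\big)+\mathcal N_K(w). \tag{4.1}$$

This is the inclusion estimated in the proof of [13, Theorem 5.2]. No second estimate is needed if the lag in $\bar\lambda$ is counted as solver error, in the spirit of [7]. Let $\hat\lambda(\tau)$ be the affine function with values $\lambda^*_{t_0}$ at $t_0$ and $\lambda_t^*$ at $t$, and set

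$$F^\rho(w,\tau):=F(w,\tau)+\big(0,(\hat\lambda(\tau)-\lambda)/\rho\big).$$

The points $w^*_{t_0}$ and $w_t^*$ still solve the GE for $F^\rho$, and $L_{F_w}$ is unchanged.

**Corollary 4.1.** *Let $w^*_{t_0}$ be strongly regular for $F^\rho$, with constant $L_\psi$, and let $w_t^*$ be a local solution for $F^\rho$ that satisfies (3.1). Suppose that $\|r_\epsilon\|\le\delta_\epsilon$, that $\|\bar w_{t_0}-w^*_{t_0}\|$ and $\|\bar\lambda-\lambda^*_{t_0}\|$ are at most $L_\psi\delta_r$, and that (3.3) holds with $\delta_\epsilon+D/\rho$ in place of $\delta_\epsilon$. Then the conclusions of Theorem 3.2 hold for (4.1).*

*Proof.* Inclusion (4.1) is the LGE (2.2) for $F^\rho$ with solver error $r_\epsilon+(0,(\lambda_t^*-\bar\lambda)/\rho)$. This error has norm at most $\delta_\epsilon+D/\rho$. ∎

**Discussion of Corollary 4.1.** When $L_w\ge L_\psi$, the sum of conditions (5.15a) and (5.15b) of [13] implies the inequality required here, by a term-by-term comparison.

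Theorem 5.2 of the preprint [13] is stated for a different iteration: a primal step followed by the update $\lambda=\bar\lambda+\rho\,c(x,t)$. This agrees with (4.1) when $c$ is affine in $x$ with a constant Jacobian. We do not claim the result for general $c$, where it can fail.

To see this, take $f=0$, $c=\frac12(x^2-1)-t$, $t_0=0$, $\bar\lambda=0$, and $r_\epsilon=0$, and start at the exact solution $(1,0)$. The constants $L_\psi$, $L_w$, and $L_{F_w}$ can be chosen independently of $\rho\ge1$. Conditions (5.15) of [13] therefore hold for all large $\rho$ once (3.2) holds strictly. The primal step gives $x=1+\Delta t$, and the update gives $\lambda=\frac12\rho\Delta t^2$. Since $\lambda_t^*=0$, the error is unbounded as $\rho\to\infty$.

## 5. Example

Condition (3.3) cannot be weakened in terms of the constants it contains. Choose any positive values of these constants with $q<1$. Let $K=W=\mathbb R$, $t_0=0$, and

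$$F(w,t)=(w+L_wt)\Big(\frac1{L_\psi}+L_{F_w}t-\frac{L_{F_w}}2(w-L_wt)\Big).$$

Then $F_w=1/L_\psi+L_{F_w}(t-w)$ and $w_t^*=-L_wt$. Assumption 1, Definition 2.1 with $V_W=V_Z=\mathbb R$, and (3.1) all hold with the chosen constants.

Take $\bar w_{t_0}=L_\psi\delta_r$ and $r_\epsilon=-\delta_\epsilon$. The function $\bar F$ has slope $(1-q)/L_\psi$, and $\bar F(w_t^*)=L_{F_w}D(\frac12D+\Delta t)$. Hence

$$|\bar w_t-w_t^*|=\frac{L_\psi}{1-q}\Big(\delta_\epsilon+L_{F_w}D\big(\tfrac12D+\Delta t\big)\Big).$$

This is at most $L_\psi\delta_r$ exactly when (3.3) holds.

For $\Delta t=\delta_\epsilon=0$, condition (3.3) reads $L_\psi\delta_r\le2/(3L_\psi L_{F_w})$. This is the classical convergence radius of Newton's method [12] (see also [6]), which accounts for the factor $\frac32$ in (3.2b).

## 6. Conclusions and Future Work

The stability conditions of Zavala and Anitescu express the invariance of a ball around the residual of the new exact solution. Read in this way, one contraction and one Taylor remainder give their bound, together with uniqueness of the local step and its existence when the ball lies in $V_Z$. It would be useful to have an equally short analysis of the nonlinear multiplier update. By the example in Section 4, such an analysis must bound $\rho$ from above in terms of $\Delta t$ and the tolerated error.
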